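\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[round]{natbib}

\def\ddefloop#1{\ifx\ddefloop#1\else\ddef{#1}\expandafter\ddefloop\fi}
\def\ddef#1{\expandafter\def\csname v#1\endcsname{\ensuremath{\boldsymbol{#1}}}}
\ddefloop ABDGIMSWZabeuvxy\ddefloop
\newcommand\vXi{\boldsymbol{\Xi}}
\newcommand\vPi{\boldsymbol{\Pi}}
\newcommand\vxi{\boldsymbol{\xi}}
\newcommand\veta{\boldsymbol{\eta}}
\newcommand\bbE{\mathbb{E}}
\newcommand\bbR{\mathbb{R}}
\newcommand\cX{\mathcal{X}}
\newcommand\cY{\mathcal{Y}}
\newcommand\veps{\varepsilon}
\renewcommand\t{{\scriptscriptstyle\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\newcommand\norm[1]{\|#1\|}
\newcommand\Norm[1]{\Bigl\|#1\Bigr\|}
\newcommand\Parens[1]{\left(#1\right)}
\newcommand\ip[1]{\langle#1\rangle}
\newcommand\ind[1]{\mathbf{1}\{#1\}}

\newtheorem{claim}{Claim}
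\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimally sparse sketching of outer products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine how sparse an oblivious sketch for matrix multiplication
  can be.
  Suppose $\vA$ and $\vB$ have stable ranks $s\le r$, and $\vA\vB^\t$ is
  to be estimated within $\veps\norm{\vA}\norm{\vB}$ in spectral norm by
  a sum of $O(r/\veps^2)$ outer products.
  The number of nonzero entries needed in each column of the sketch is
  of order
  \[
    \frac1\veps\Parens{\sqrt{\log s}+\frac{\log s}{\sqrt{L\log(L/\veps)}}},
    \qquad L:=\log\frac{r}{s\veps}.
  \]
  The construction of \citet{KN14} attains this, and for small
  $\veps\ge s^{-1/25}$ no oblivious sketch does better.
  For embeddings of $d$-dimensional subspaces, the optimal sparsity in
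  this range is thus $(\sqrt{\log d}+\log d/\log(1/\veps))/\veps$, which
  is below the value $(\log d)/\veps$ conjectured by \citet{NN13} and
  recently shown to suffice.
  We also find the trade-off between sparsity and the number of outer
  products.
\end{abstract}

\section{Introduction}

Consider a matrix $\vA$ with columns $\va_1,\dotsc,\va_n$ and a matrix
$\vB$ with columns $\vb_1,\dotsc,\vb_n$.
A matrix $\vS\in\bbR^{m\times n}$ gives an estimate
$(\vA\vS^\t)(\vB\vS^\t)^\t$ of $\vA\vB^\t$ that is a sum of only $m$
outer products, and we want its spectral norm error to be at most
$\veps\norm{\vA}\norm{\vB}$.
The difficulty of this task is measured by the \emph{stable ranks}
$\sr(\vM):=\norm{\vM}_F^2/\norm{\vM}^2$ of the two factors.
Throughout, $s$ and $r$ are integers with
\[
  \sr(\vA)\le s,\qquad \sr(\vB)\le r,\qquad 2\le s\le r .
\]

\citet{Hsu14}, varying a scheme of \citet{DKM06}, samples outer products
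according to the lengths of the $\va_i$ and $\vb_i$, and shows that
\[
  m\gtrsim\frac{r\log s}{\veps^2}
\]
is enough.
The larger stable rank enters linearly, but only the smaller one is under
the logarithm.
No such asymmetry appears in the bound of \citet{HKZ12} for the scheme of
\citet{Sarlos06}.
That scheme, however, is \emph{oblivious}: the distribution of $\vS$ does
not depend on $\vA$ or $\vB$.

The cost of applying an oblivious sketch to sparse or streamed data is
governed by its \emph{sparsity} $\zeta$, the largest number of nonzero
entries in a column.
Sparsity has mostly been studied for subspace embeddings, where
$\vA=\vB$ has $d$ orthonormal rows.
Following \citet{CW13}, \citet{NN13} conjectured that, for constant
failure probability, one can take
\[
  m\asymp\frac{d}{\veps^2}
  \qquad\text{and}\qquad
  \zeta\asymp\frac{\log d}{\veps}.
\]
After progress by \citet{Cohen16}, \citet{CDDR24}, \citet{CDD25},
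\citet{Tropp26} and others, the conjecture has been proved; see
\citet{Heidary26}.
Moment bounds for subspace embeddings carry over to matrix products with
$r$ in the role of $d$ \citep{CNW16}, so this line of work leads to
sparsity $(\log r)/\veps$.
In the other direction, $m\gtrsim d/\veps^2$ is necessary, and so is
$\zeta\gtrsim1/\veps$ when $m$ is nearly linear in $d$
\citep{NN14,LL22}.
We know of no earlier lower bound on $\zeta$ that grows with $d$ and
applies to every sketch.

Here we prove matching upper and lower bounds on the error as a function
of $r$, $s$, $m$, and $\zeta$.
With $m\asymp r/\veps^2$ outer products, the optimal sparsity turns out
to be
\[
  \zeta\asymp\frac1\veps\Parens{\sqrt{\log s}+\frac{\log s}{\log(1/\veps)}}
  \quad\text{if } r=s,
  \qquad\qquad
  \zeta\asymp\frac{\sqrt{\log s}}{\veps}
  \quad\text{if } r\ge s^{1.01},
\]
and the formula in the abstract covers the cases in between.
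So the two factors in Hsu's bound can be separated, without knowing any
lengths.
The larger stable rank sets the number of outer products, and the
smaller one bounds the work per entry of the input.

\section{The sketching scheme and estimator}

Assume that $\zeta$ divides $m$, and split $[m]$ into $\zeta$ blocks of
equal size.
Let $\vXi$ be the random $m\times n$ matrix that has, independently in
each block of each column, a single nonzero entry, with uniformly random
position and uniformly random value in $\{\pm1\}$.
This is the block construction of \citet{KN14}, also called SparseStack.
Put $\vS:=\vXi/\sqrt\zeta$.
Every column $\vxi_i$ of $\vXi$ has squared length $\zeta$, so the error
of the estimator is
\begin{equation}
  \label{eq:error}
  \vA\vS^\t\vS\vB^\t-\vA\vB^\t
  =\frac1\zeta\sum_{i\ne j}\ip{\vxi_i,\vxi_j}\,\va_i\vb_j^\t .
\end{equation}

Let $q$ be the smallest even integer with $q\ge\log s$.%
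\footnote{Logarithms are natural. The letters $C$ and $c$ denote positive
absolute constants that may change from line to line, and $\lesssim$,
$\gtrsim$, $\asymp$ hide only such constants. We write $a\wedge b$ for
the minimum of $a$ and $b$.}
For $\lambda>0$, define
\[
  H(\lambda):=\frac{q}{\log(1+q/\lambda)},
  \qquad h(\lambda):=1+H(\lambda).
\]
For $\lambda\ge1/s$, one may think of $h(\lambda)$ as the largest of $s$
independent Poisson variables with mean $\lambda$.
Our bounds are in terms of
\[
  \Delta:=\frac{\sqrt{h(\zeta\beta)+h(\alpha)h(\beta)}}{\zeta},
  \qquad\text{where}\quad
  \alpha:=\frac{\zeta s}{m},\quad \beta:=\frac{\zeta r}{m}.
\]

\section{The results}

\begin{theorem}
  \label{thm:upper}
  Let $\vS$ be the sketch above.
  For all $\vA$ and $\vB$ with $\sr(\vA)\le s$ and $\sr(\vB)\le r$, and
  all $t>0$,
  \[
    \Pr\Bigl\{\norm{\vA\vS^\t\vS\vB^\t-\vA\vB^\t}
    >Ce^{t}\Delta\,\norm{\vA}\norm{\vB}\Bigr\}\le s^{-2t}.
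  \]
\end{theorem}

\begin{theorem}
  \label{thm:lower}
  Suppose $s\ge C$, $r\le m\le r\sqrt s$, $\zeta\le s^{1/20}$, and
  $n\ge10r^2$.
  Let $\vS$ be any random $m\times n$ matrix with at most $\zeta$ nonzero
  entries in each column.
  Then there are $\vA$ and $\vB$, with at most $s$ and at most $r$
  orthonormal rows respectively, such that
  \[
    \Pr\Bigl\{\norm{\vA\vS^\t\vS\vB^\t-\vA\vB^\t}\ge c\,(1\wedge\Delta)\Bigr\}
    \ge\frac{9}{10}.
  \]
\end{theorem}

Let $\zeta_*$ be the least sparsity of a random $m\times n$ matrix that,
for each pair with $\sr(\vA)\le s$ and $\sr(\vB)\le r$, gives error at
most $\veps\norm{\vA}\norm{\vB}$ with probability at least $9/10$.

\begin{corollary}
  \label{cor:sparsity}
  Let $\veps\in(0,1)$ and $m=Kr/\veps^2$ with $K\ge C$.
  Put $L:=\log(Kr/(s\veps))$ and $L':=\log(KL/\veps)$.
  Then
  \[
    \zeta_*\lesssim\frac1\veps
    \Parens{1+\sqrt{\frac{\log s}{\log K}}+\frac{\log s}{\sqrt{LL'}}}.
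  \]
  The reverse inequality holds as well if $s^{-1/25}\le\veps\le c$,
  $K\le s^{2/5}$, and $n\ge10r^2$.
\end{corollary}

\begin{remark}
  The two terms in $\Delta$ are already visible when $\vA$ and $\vB$
  select $s$ and $r$ coordinates.
  Some coordinate of $\vA$ collides with about $h(\zeta\beta)$
  coordinates of $\vB$, which creates a long row in the error matrix.
  This term includes the familiar $\sqrt{r/m}$.
  Also, some row of $\vS$ receives about $h(\alpha)$ coordinates of $\vA$
  and $h(\beta)$ coordinates of $\vB$, which creates a rank-one block.
  The theorems say that no input is worse than this, and that no sketch
  avoids either effect.
\end{remark}

\begin{remark}
  In Theorem~\ref{thm:lower}, the rows of $\vA$ are among those of $\vB$.
  Hence both bounds apply to subspace embeddings.
  With $Kd/\veps^2$ rows, in the range of Corollary~\ref{cor:sparsity},
  the optimal sparsity is of order
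  \[
    \frac1\veps\Parens{\sqrt{\frac{\log d}{\log K}}+\frac{\log d}{\log(K/\veps)}}.
  \]
  In particular, for a small constant $\veps$, every oblivious embedding
  with $O(d)$ rows has sparsity $\Omega(\log d)$.
\end{remark}

\begin{remark}
  Theorem~\ref{thm:upper} gives any failure probability $s^{-O(1)}$ at
  the cost of a constant factor in the error.
  We do not pursue the optimal dependence on smaller failure
  probabilities, and we claim no lower bound outside the stated range.
\end{remark}

We'll use three properties of $h$.
First, $H(\lambda)$ is the logarithmic mean of $\lambda$ and $\lambda+q$.
So $h$ is increasing, $h(2\lambda)\le2h(\lambda)$, and
$\lambda\le H(\lambda)\le\lambda+q/2$.
Second, if $N$ is Poisson with mean $\lambda$, then
\begin{equation}
  \label{eq:poisson}
  \bbE N^q\le H(\lambda)^q
\end{equation}
\citep{Ahle22}; to see this, take $u=\log(1+q/\lambda)$ in
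$N^q\le(q/(eu))^qe^{uN}$.
Third, $z\mapsto\log(1+e^z)$ is log-concave, since the condition on its
second derivative reduces to $\log(1+e^z)\le e^z$.
Thus $H(e^z)$ and $h(e^z)$ are log-convex in $z$.
Because $\alpha\le\beta$ and $\zeta\ge1$, this gives
\begin{equation}
  \label{eq:convex}
  h(\zeta\alpha)\,h(\beta)\le h(\alpha)\,h(\zeta\beta).
\end{equation}

\subsection{The upper bound}

To prove Theorem~\ref{thm:upper}, we decouple \eqref{eq:error} and
replace $\vXi$ by a matrix with Poisson entries.
The moments of such a matrix expand into sums in which no indices are
required to be distinct, and this lets us bound every term by its value
for coordinate subspaces.
A count of walks then settles the case $r=s$, and a second decoupling
reduces the general case to that one.
Decoupling was used for these sketches by \citet{CDD25}, and the
Eulerian graphs below appear in the trace computation of \citet{NN13}.

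For a random matrix $\vM$, write
$\norm{\vM}_{L_k}:=(\bbE\norm{\vM}^k)^{1/k}$.
A \emph{signed Poisson} variable with variance $\rho$ is the difference
of two independent Poisson variables with mean $\rho/2$.
Its odd cumulants vanish and its even cumulants all equal $\rho$.
So for independent copies $\eta_i$,
\begin{equation}
  \label{eq:cumulant}
  \bbE[\eta_{i_1}\dotsm\eta_{i_k}]
  =\sum_{\pi}\rho^{|\pi|}\,
  \ind{a\mapsto i_a\text{ is constant on each block of }\pi},
\end{equation}
where $\pi$ runs over the partitions of $[k]$ into blocks of even size.
Let $\vPi$ be an $m\times n$ matrix of independent signed Poisson
variables with variance $p:=\zeta/m$.
Primes on random objects denote independent copies.

\begin{claim}
  \label{claim:decouple}
  Let $k\ge1$.
  If $\vx_1,\vx_2,\dotsc$ are finitely many independent mean-zero random
  vectors and the $F_{ij}$ are matrix-valued bilinear maps, then
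  \[
    \Norm{\sum_{i\ne j}F_{ij}(\vx_i,\vx_j)}_{L_k}
    \le4\,\Norm{\sum_{i,j}F_{ij}(\vx_i,\vx_j')}_{L_k}.
  \]
  Moreover, $\norm{F(\vXi)}_{L_k}\le2\norm{F(\vPi)}_{L_k}$ for every
  matrix-valued linear map $F$.
\end{claim}
\begin{proof}
  The first part is standard.
  The sum on the left is four times the average, over all sets $I$, of
  the sum over $i\in I$ and $j\notin I$.
  For fixed $I$, replacing $\vx_j$ by $\vx_j'$ does not change the
  distribution of that sum.
  It then equals the conditional expectation of the sum on the right,
  given $(\vx_i)_{i\in I}$ and $(\vx_j')_{j\notin I}$.
  Now apply Jensen's inequality.

  For the second part, in each block of each column draw independent
  uniformly random signed coordinate vectors $\vv_1,\vv_2,\dotsc$ and an
  independent Poisson variable $N$ with mean one.
  Put $\vv_1$ in $\vXi$ and $\vv_1+\dotsb+\vv_N$ in $\vPi$.
  Under this coupling $\bbE[\vPi\mid\vXi]=(1-1/e)\vXi$, and Jensen's
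  inequality applies again.
\end{proof}

The next bound is a form of the graph sum estimates of \citet{MS12}.

\begin{claim}
  \label{claim:euler}
  Let $\vG\in\bbR^{n\times n}$ satisfy $0\preceq\vG\preceq\vI$.
  Let $(V,E)$ be a multigraph, possibly with loops, that has $\ell$
  connected components and whose degrees are all positive and even.
  Then
  \[
    \biggl|\sum_{i\colon V\to[n]}\ \prod_{\{u,v\}\in E}G_{i(u),i(v)}\biggr|
    \le(\tr\vG)^\ell .
  \]
\end{claim}
\begin{proof}
  The sum factors over components, so assume $\ell=1$.
  Let $u_1,\dotsc,u_k$ be the vertices along an Euler circuit.
  We are summing $G_{i_1,i_2}G_{i_2,i_3}\dotsm G_{i_k,i_1}$ subject to
  $i_a=i_b$ whenever $u_a=u_b$.
  Write each constraint as
  $\ind{i_a=i_b}=\bbE[\sigma_{i_a}\sigma_{i_b}]$, using a fresh vector
  $\sigma$ of independent random signs.
  The sum becomes $\bbE\tr(\vD_1\vG\vD_2\vG\dotsm\vD_k\vG)$, where the
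  $\vD_a$ are diagonal sign matrices.
  Finally, $|\tr(\vM\vG)|\le\norm{\vM}\tr\vG$ for every $\vM$.
\end{proof}

Since $r\ge s\ge e^{q-2}$, we have
\begin{equation}
  \label{eq:gamma}
  q/r\le q/s\le6e^{-q/2}.
\end{equation}

\begin{claim}
  \label{claim:vector}
  Suppose $\norm{\vB}\le1$ and $\norm{\vB}_F^2\le r$, and let $\veta$ have
  independent signed Poisson entries with variance $\rho$.
  Then $\norm{\vB\veta}_{L_{2q}}^2\lesssim h(\rho r)$.
\end{claim}
\begin{proof}
  Expand $\bbE(\veta^\t\vG\veta)^q$ for $\vG:=\vB^\t\vB$ using
  \eqref{eq:cumulant}.
  The coefficient of $\rho^{|\pi|}$ in the term for $\pi$ is a sum as in
  Claim~\ref{claim:euler}, with a vertex for each block and an edge for
  each factor $\vG$.
  It is at most $r^\ell$, which is its exact value when $\vG$ is the
  $r\times r$ identity matrix.
  Therefore
  \[
    \bbE\norm{\vB\veta}^{2q}
    \le\bbE\Parens{\eta_1^2+\dotsb+\eta_r^2}^q
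    \le\sum_{P}\prod_{J\in P}r\,\bbE\eta_1^{2|J|},
  \]
  where $P$ runs over all partitions of $[q]$.

  Put $\lambda:=\rho r$ and $D:=1+\lambda/q$.
  Then $\rho/D\le q/r\le6e^{-q/2}$.
  A set of size $2k$ has at most $l^{2k}/l!$ partitions into $l$ blocks,
  so for $1\le k\le q$,
  \[
    r\,\bbE\eta_1^{2k}
    \le\lambda\sum_{l=1}^k\frac{\rho^{l-1}l^{2k}}{l!}
    \le\lambda(6D)^{k-1}\sum_{l=1}^k\frac{(l^2e^{-(l-1)/2})^k}{l!}
    \le C^k\lambda D^{k-1}.
  \]
  The sum $\sum_P(\lambda/D)^{|P|}$ is the $q$-th moment of a Poisson
  variable with mean $\lambda/D$.
  By \eqref{eq:poisson}, we get
  $\norm{\vB\veta}_{L_{2q}}^2\lesssim DH(\lambda/D)$.
  If $\lambda\le q$, this is at most $2H(\lambda)$.
  Otherwise it is at most $DH(q)\lesssim\lambda\le H(\lambda)$.
\end{proof}

We now come to the count of walks, which uses an encoding in the style
of \citet{FK81}.
Consider a connected bipartite multigraph whose vertices are called
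\emph{columns} and \emph{rows}, together with a closed walk of $2q$ steps
that starts at a column, the \emph{root}.
Pair the steps into $q$ \emph{moves}, each going from a column through a
row to a column.
We call the walk, taken up to isomorphism, a \emph{shape} if it traverses
every edge at least twice and no move ends at the column where it began.
If there are $R$ rows, $v+1$ columns, and $R+v+g$ edges, the
\emph{weight} of the shape is $\zeta^R\alpha^vp^g$.
Define
\[
  \Gamma:=\sqrt{h(\zeta\alpha)}+h(\alpha)\ge1.
\]

\begin{claim}
  \label{claim:count}
  The total weight of all shapes is at most $(C\Gamma)^q$.
\end{claim}
\begin{proof}
  Repeatedly delete vertices of degree one other than the root, and call
  what remains the \emph{core}.
  Within the core, the numbers $\deg(u)-2$ sum to $2g-2$ and only the
  root can have degree below two.
  So all degrees within the core are at most $2g+1$.
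  The deleted edges form trees hanging down from the core.

  Each step has one of five types.
  A \emph{discovering} step reaches a new vertex.
  A \emph{closing} step reaches an old vertex along a new edge; there are
  $g$ of these, all in the core.
  A \emph{core} step reuses an edge of the core.
  An \emph{up} or \emph{down} step reuses an edge of a hanging tree,
  going toward or away from the core.
  The weight of the shape is the product of $\zeta$ for each step
  discovering a row, $\alpha$ for each step discovering a column, and
  $p=\alpha/s$ for each closing step.

  Let $b$ be the number of columns discovered in a move through a
  previously visited row.
  Then every row has at most $b+1$ children in the hanging trees.
  Fix $g$, $v$, $b$, and the type of every step, and record for each
  discovering step whether its edge lies in the core.
  There are at most $(q+1)^36^{2q}$ ways to do so.
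  The shape can now be rebuilt in order from the following choices.
  A core step needs one of at most $2g+1$ edges, and a closing step needs
  one of at most $q$ endpoints.
  A move with two down steps is determined by its endpoint, one of at
  most $v$ columns.
  Any other down step needs one of at most $q$ rows if it comes first in
  its move, and one of at most $b+1$ children if it comes second.
  Up steps and discovering steps need no choice.

  Set aside a factor $(2g+1)^{2q}$ for the core steps.
  Define the \emph{cost} of a move to be the product of its weights and
  its remaining numbers of choices.
  With $\gamma:=q/s$, the possible moves and their costs are as follows.
  \[
    \begin{array}{l|cccc}
      \text{first step}\ \backslash\ \text{second step}
      &\text{core or up}&\text{closing}&\text{discovering}&\text{down}\\
      \hline
      \text{core or up}&1&\gamma\alpha&\alpha&b+1\\
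      \text{closing}&\gamma\alpha&\gamma^2\alpha^2&\gamma\alpha^2&\gamma\alpha(b+1)\\
      \text{discovering}&&\gamma\zeta\alpha&\zeta\alpha&\\
      \text{down}&&&q\alpha&v
    \end{array}
  \]
  The blank cases do not occur: a move cannot go back along its first
  edge, a newly discovered row has no other old edge, and a row entered
  by a down step has no core edge.

  Call a first step \emph{expensive} if it is closing, discovering, or
  down.
  Call a second step \emph{free} if it is core or up.
  We check that there are at least as many free steps as expensive ones.
  Each edge outside the core is a bridge, so it is traversed equally
  often in both directions.
  Hence the expensive steps outside the core are exactly as many as the
  second steps of type up.
  It also follows that exactly half of the steps inside the core are
  second steps.
  If the core has $k$ edges, there are therefore at least $k$ such second
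  steps.
  If $k'$ of the core edges are first traversed by an expensive step,
  then only $k-k'$ of these second steps use a new edge, so at least $k'$
  are free.

  Give each move the allowance $\Gamma$, multiplied by $\Gamma$ if its
  first step is expensive, and divided by $\Gamma$ if its second step is
  free.
  The product of the allowances is at most $\Gamma^q$.
  To compare costs with allowances, put $\theta:=q/\Gamma$ and
  $\vartheta:=q/\Gamma^2\le\theta$.
  The inequalities $\Gamma\ge H(\alpha)$ and $\Gamma^2\ge H(\zeta\alpha)$
  say that $\alpha\le q/(e^\theta-1)$ and
  $\zeta\alpha\le q/(e^\vartheta-1)$.
  Thus
  \[
    \frac\alpha\Gamma\le\frac{\theta}{e^\theta-1}\le e^{-\theta/2},
    \qquad
    \frac{q\alpha}{\Gamma^2}\le\frac{\theta^2}{e^\theta-1}\le3e^{-\theta/2},
    \qquad
    \frac{\zeta\alpha}{\Gamma^2}\le\frac{\vartheta}{e^\vartheta-1}\le e^{-\vartheta/2}.
  \]
  So in every case the ratio of cost to allowance is at most
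  $3(1+b/\Gamma)(1+v/\Gamma^2)$, times the following further factors:
  $\gamma$ for each closing step, $e^{-\theta/2}$ if the move discovers a
  column from an old row, and $e^{-\vartheta/2}$ if it discovers a column
  from a new row.
  Since $\theta b/2+\vartheta(v-b)/2\ge\theta b/4+\vartheta v/4$, the
  shapes under consideration have total weight at most
  \[
    (3\Gamma)^q\cdot(2g+1)^{2q}\gamma^g\cdot
    \Bigl[\Bigl(1+\frac b\Gamma\Bigr)e^{-b/(4\Gamma)}\Bigr]^q\cdot
    \Bigl[\Bigl(1+\frac v{\Gamma^2}\Bigr)e^{-v/(4\Gamma^2)}\Bigr]^q .
  \]
  Both brackets are bounded by an absolute constant.
  By \eqref{eq:gamma} and $g\le q$, we also have
  $(2g+1)^{2q}\gamma^g\le[6(2g+1)^2e^{-g/2}]^q\le C^q$.
\end{proof}

\begin{claim}
  \label{claim:square}
  Let $\vA_1$ and $\vA_2$ have at most $s$ rows and norm at most one.
  Let $\vW$ be a random diagonal matrix with entries $w_1,\dotsc,w_m$,
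  independent of $(\vPi,\vPi')$.
  Then
  \[
    \norm{\vA_1\vPi^\t\vW\vPi'\vA_2^\t}_{L_q}
    \lesssim\Gamma\max_t\norm{w_t}_{L_q}.
  \]
\end{claim}
\begin{proof}
  With $\vG_i:=\vA_i^\t\vA_i$, the $q$-th power of the left side is at
  most
  \[
    \bbE\tr\Parens{\vG_1\vPi^\t\vW\vPi'\vG_2(\vPi')^\t\vW\vPi}^{q/2}.
  \]
  View this word as a cycle of length $2q$, with a column for each factor
  $\vG_i$, a row for each factor $\vW$, and an edge for each Poisson
  factor.
  By \eqref{eq:cumulant}, the expectation is a sum over partitions of the
  edges into blocks of even size, with no block mixing $\vPi$ and
  $\vPi'$.
  Glue together the edges in each block, row end to row end and column
  end to column end.
  A factor $\vG_1$ is never glued to a factor $\vG_2$, so the cycle
  becomes a shape.
  Different partitions give different shapes.

  Fix a partition.
  Its term is $p^{R+v+g}$ times a sum over one index in $[m]$ for each row
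  of the shape and one index in $[n]$ for each block, with no
  restrictions.
  By H\"older's inequality, the sum over the indices in $[m]$ has expected
  absolute value at most $m^R\max_t\norm{w_t}_{L_q}^q$.
  The sum over the indices in $[n]$ is a product of two sums as in
  Claim~\ref{claim:euler}, with blocks as vertices and the factors $\vG_1$
  or $\vG_2$ as edges.
  The components of these two graphs correspond exactly to the $v+1$
  columns of the shape, so the product is at most $s^{v+1}$ in absolute
  value.
  Now $p^{R+v+g}m^Rs^{v+1}$ is $s$ times the weight of the shape.
  The claim follows from Claim~\ref{claim:count} and $s^{1/q}\le e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  Scale so that $\norm{\vA}=\norm{\vB}=1$.
  By Markov's inequality, it suffices to show that the error has $L_{2q}$
  norm at most $C\Delta$.

  We may assume that $\vA$ has at most $s$ rows, by a splitting like that
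  of \citet{CNW16}.
  Indeed, rotate $\vA$ so that its rows are orthogonal and sorted by
  decreasing length, and cut them into consecutive groups
  $\vA_1,\vA_2,\dotsc$ of $s$ rows, the last possibly smaller.
  Then $\norm{\vA_{l+1}}^2\le\norm{\vA_l}_F^2/s$, so
  $\sum_l\norm{\vA_l}^2\le2$.
  The squared error for $\vA$ is at most the sum of the squared errors for
  the $\vA_l$, and the triangle inequality in $L_q$ completes the
  reduction.

  Take $\vXi$ and $\vPi$ independent, and let
  $\vZ:=\vA\vXi^\t\vPi\vB^\t$.
  By \eqref{eq:error} and Claim~\ref{claim:decouple}, the $L_{2q}$ norm of
  the error is at most $8\norm{\vZ}_{L_{2q}}/\zeta$.
  The columns $\vy_1,\dotsc,\vy_m$ of $\vB\vPi^\t$ are independent with
  mean zero.
  Split their Gram matrix into its diagonal and off-diagonal parts, and
  apply Claim~\ref{claim:decouple} to the latter, conditionally on
  $\vXi$.
  This gives
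  \[
    \norm{\vZ}_{L_{2q}}^2=\norm{\vZ\vZ^\t}_{L_q}
    \le\norm{\vA\vXi^\t\vW_1\vXi\vA^\t}_{L_q}
    +4\norm{\vA\vXi^\t\vW_2\vXi\vA^\t}_{L_q},
  \]
  where $\vW_1$ is diagonal with entries $\norm{\vy_t}^2$, and
  $\vW_2:=\vPi\vB^\t\vB(\vPi')^\t$.
  For $\vW\in\{\vW_1,\vW_2\}$, write
  \begin{equation}
    \label{eq:split}
    \vA\vXi^\t\vW\vXi\vA^\t
    =\sum_i\omega_i\,\va_i\va_i^\t
    +\sum_{i\ne j}(\vxi_i^\t\vW\vxi_j)\,\va_i\va_j^\t,
    \qquad\omega_i:=\vxi_i^\t\vW\vxi_i .
  \end{equation}

  Consider the first sum in \eqref{eq:split}.
  For a unit vector $\vu$ we have $\sum_i\ip{\va_i,\vu}^2\le1$, so
  H\"older's inequality gives
  $|\sum_i\omega_i\ip{\va_i,\vu}^2|^q\le\sum_i|\omega_i|^q\norm{\va_i}^2$.
  Hence this sum has $L_q$ norm at most $e\max_i\norm{\omega_i}_{L_q}$.
  Given $\vxi_i$, the entries of $\vPi^\t\vxi_i$ are independent signed
  Poisson variables with variance $\zeta p$.
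  By Claim~\ref{claim:vector}, $\norm{\vB\vPi^\t\vxi_i}^2$ has conditional
  $L_q$ norm at most $Ch(\zeta\beta)$.
  For $\vW_1$, the variable $\omega_i$ is the average of
  $\norm{\vB\vPi^\t\vxi_i}^2$ over the signs in $\vxi_i$.
  For $\vW_2$, we have
  $|\omega_i|\le\norm{\vB\vPi^\t\vxi_i}\norm{\vB(\vPi')^\t\vxi_i}$.
  In both cases $\norm{\omega_i}_{L_q}\lesssim h(\zeta\beta)$.

  By Claim~\ref{claim:decouple}, the second sum in \eqref{eq:split} has
  $L_q$ norm at most $4\norm{\vA\vXi^\t\vW\vXi'\vA^\t}_{L_q}$.
  For $\vW_1$, replace $\vXi$ and $\vXi'$ by fresh Poisson matrices.
  Claims~\ref{claim:square} and~\ref{claim:vector} then give the bound
  $C\Gamma h(\beta)$.
  For $\vW_2$, observe that
  \[
    \vA\vXi^\t\vW_2\vXi'\vA^\t=(\vZ\vB)\,(\vPi')^\t\vXi'\vA^\t .
  \]
  The matrix $\vZ\vB$ has at most $s$ rows, has norm at most
  $\norm{\vZ}$, and is independent of $(\vPi',\vXi')$.
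  Replace $\vXi'$ by a fresh Poisson matrix and apply
  Claim~\ref{claim:square} conditionally on $\vZ$.
  This gives the bound $C\Gamma\norm{\vZ}_{L_{2q}}$.

  Altogether,
  $\norm{\vZ}_{L_{2q}}^2\lesssim
  h(\zeta\beta)+\Gamma h(\beta)+\Gamma\norm{\vZ}_{L_{2q}}$, and so
  \[
    \norm{\vZ}_{L_{2q}}^2\lesssim h(\zeta\beta)+\Gamma h(\beta)+\Gamma^2 .
  \]
  Since $\alpha\le\beta$, we have $\Gamma^2\le2\zeta^2\Delta^2$.
  By \eqref{eq:convex},
  \[
    \Gamma h(\beta)
    \le\sqrt{h(\zeta\beta)\,h(\alpha)h(\beta)}+h(\alpha)h(\beta)
    \le2\zeta^2\Delta^2 .
  \]
  Therefore $\norm{\vZ}_{L_{2q}}\lesssim\zeta\Delta$.
\end{proof}

\subsection{The lower bound}

To prove Theorem~\ref{thm:lower}, we test the sketch on random
coordinates and study the inner products between the selected columns,
as in \citet{NN14}.
The entries of the sketch may have any magnitudes and may cancel, so both
effects in $\Delta$ must be found using positivity alone.

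Assume the conditions of the theorem.
Let $\mu$ be any distribution on unit vectors in $\bbR^m$ with at most
$\zeta$ nonzero entries.
Let $\cX$ and $\cY$ be independent Poisson processes with intensities
$(s/8)\mu$ and $(r/8)\mu$, and set
\[
  \vM:=\bigl(\ip{\vx,\vy}\bigr)_{\vx\in\cX,\,\vy\in\cY}.
\]
We are free to attach independent random marks to the points; in
particular, we may treat $\mu$ as having no atoms.
Below, ``with high probability'' means with probability tending to one as
$s\to\infty$, uniformly in $\mu$ and the other parameters.

We use the following case of the inequality of \citet{Finner92}.
Suppose that finitely many events $E_j$ are functions of independent
random variables, and that each variable is used by at most $D$ of the
events.
Then
\begin{equation}
  \label{eq:finner}
  \Pr\{\text{no $E_j$ occurs}\}
  \le\prod_j(1-\Pr E_j)^{1/D}
  \le\exp\Bigl(-\frac1D\sum_j\Pr E_j\Bigr).
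\end{equation}
This applies when $E_j$ depends only on the Poisson points in a set
$\Omega_j$ and no location lies in more than $D$ of these sets.
The independent variables are then the restrictions of the processes to
the parts of the partition generated by the $\Omega_j$.

\begin{claim}
  \label{claim:tail}
  Let $0<\lambda\le q$ and $\kappa\ge1$.
  If $N$ is Poisson with mean $\nu\ge\lambda/\kappa^2$, then
  \[
    \Pr\Bigl\{N\ge\frac{h(\lambda)}{20\kappa}\Bigr\}
    \gtrsim(1\wedge\nu)\,s^{-1/10}.
  \]
\end{claim}
\begin{proof}
  Let $k:=\lfloor H(\lambda)/(10\kappa)\rfloor$, so that
  $k+1\ge h(\lambda)/(20\kappa)$ and $2k\kappa\le q$.
  Split $N$ into two independent halves.
  The first is nonzero with probability at least $(1\wedge\nu)/3$.
  If $k\ge1$, split the second into $k$ parts with equal means.
  Since $1-e^{-z}\ge z/(1+z)$, these are all nonzero with probability at
  least
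  \[
    (1+2k/\nu)^{-k}\ge(1+\kappa q/\lambda)^{-k}
    \ge(1+q/\lambda)^{-\kappa k}\ge e^{-q/10}.
    \qedhere
  \]
\end{proof}

\begin{claim}
  \label{claim:row}
  With high probability, $\zeta^2\norm{\vM}^2\gtrsim h(\zeta\beta)$.
\end{claim}
\begin{proof}
  We first even out how often the coordinates are used.
  Let $n_t:=1+\lfloor m\,\mu\{x_t\ne0\}/\zeta\rfloor$ for $t\in[m]$, so
  that $\sum_tn_t\le2m$.
  Give each point $\vx$ independent uniform marks $c_t(\vx)\in[n_t]$.
  A \emph{cell} is a set of the form $\{x_t\ne0,\ c_t(\vx)=a\}$.
  Each cell has measure at most $\zeta/m$, and each point lies in at most
  $\zeta$ cells.
  Write $\vx\sim\vy$ if $\vx$ and $\vy$ share a cell.
  Then $\mu\{\vy:\vy\sim\vx\}\le\zeta^2/m$ for every $\vx$.

  Let $\vx$ and $\vy$ be independent draws from $\mu$, and define
  \[
    U:=\sum_tx_ty_t\ind{c_t(\vx)=c_t(\vy)},
    \qquad\Sigma_{tu}:=\bbE[x_tx_u].
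  \]
  Then $U=0$ unless $\vx\sim\vy$, and
  \[
    \bbE[U\ip{\vx,\vy}]=\sum_{t,u}\frac{\Sigma_{tu}^2}{n_t}
    \ge\sum_t\frac{\Sigma_{tt}^2}{n_t}+\sum_{t\ne u}\frac{\Sigma_{tu}^2}{n_tn_u}
    =\bbE U^2
    \ge\frac{(\sum_t\Sigma_{tt})^2}{\sum_tn_t}\ge\frac1{2m}.
  \]
  By the Cauchy--Schwarz inequality,
  $\bbE[\ip{\vx,\vy}^2\ind{\vx\sim\vy}]\ge\bbE U^2\ge1/(2m)$.
  Consequently
  \[
    f(\vx,\vy):=\ip{\vx,\vy}^2\,
    \ind{\vx\sim\vy,\ \ip{\vx,\vy}^2>1/(4\zeta^2)}
  \]
  has mean at least $1/(4m)$.
  Call $\vx$ \emph{good} if $\bbE_{\vy}f(\vx,\vy)\ge1/(8m)$.
  As this expectation never exceeds $\zeta^2/m$, the good points have
  measure at least $1/(8\zeta^2)$.

  Fix a good $\vx$, and let $T_{\vx}:=\sum_{\vy\in\cY}f(\vx,\vy)$ and
  $\lambda:=\zeta\beta$.
  We show that
  \begin{equation}
    \label{eq:good}
    \Pr\{\zeta^2T_{\vx}\ge c\,h(\lambda)\}\gtrsim s^{-0.7}.
  \end{equation}
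  Note that $\bbE T_{\vx}\ge r/(64m)=\lambda/(64\zeta^2)$, and that the
  variance of $T_{\vx}$ is at most its mean because $f\le1$.
  By the Paley--Zygmund inequality, $T_{\vx}\ge\bbE T_{\vx}/2$ with
  probability at least $cr/m\ge cs^{-1/2}$.
  This proves \eqref{eq:good} when $\lambda>q$, since then
  $h(\lambda)\lesssim\lambda$.

  Suppose instead that $\lambda\le q$.
  For $j\ge0$ with $2^j<4\zeta^2$, let $\nu_j$ be the expected number of
  $\vy\in\cY$ with $4\zeta^2f(\vx,\vy)\in(2^j,2^{j+1}]$.
  Then $\sum_j2^{j+1}\nu_j\ge\lambda/16$, so
  $\nu_j\ge\lambda/(64\cdot4^j)$ for some $j$.
  In particular $\nu_j\gtrsim r/(m\zeta^2)\ge s^{-0.6}$.
  Claim~\ref{claim:tail} with $\kappa=8\cdot2^j$ shows that
  $4\zeta^2T_{\vx}\ge h(\lambda)/160$ with probability at least
  $cs^{-0.7}$.
  This proves \eqref{eq:good}.

  With high probability, $\cX$ contains at least
  $s/(128\zeta^2)\gtrsim s^{0.9}$ good points.
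  The numbers of points of $\cX$ in the cells are Poisson, with means that
  are at most $\zeta$ and sum to at most $s\zeta$.
  So the probability that some cell has $k:=\lceil s^{0.06}\rceil$ or more
  points is at most $s\zeta^k/k!$, which tends to zero.
  Condition on an $\cX$ with that many good points and no such cell.
  Each $T_{\vx}$ depends only on the points of $\cY$ in
  $\{\vy:\vy\sim\vx\}$, and each location lies in at most
  $\zeta k\lesssim s^{0.11}$ of these sets.
  By \eqref{eq:finner} and \eqref{eq:good}, some $\vx\in\cX$ has
  $\zeta^2T_{\vx}\ge c\,h(\lambda)$, except with probability
  $\exp(-cs^{0.09})$.
  The corresponding row of $\vM$ has squared length at least $T_{\vx}$.
\end{proof}

\begin{claim}
  \label{claim:block}
  With high probability, $\zeta^2\norm{\vM}^2\gtrsim h(\alpha)h(\beta)$.
\end{claim}
\begin{proof}
  If $\beta>q$, then
  $h(\alpha)h(\beta)\lesssim\beta^2\le\zeta\beta\le h(\zeta\beta)$, and
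  Claim~\ref{claim:row} applies.
  So assume $\alpha\le\beta\le q$.

  At least half of the squared length of each point comes from entries
  with $x_t^2>1/(2\zeta)$.
  For $j\ge0$ with $2^j<2\zeta$, let $k_j$ be the expected number, under
  $\mu$, of entries with $2\zeta x_t^2\in(2^j,2^{j+1}]$.
  Then $\sum_j2^jk_j\ge\zeta/2$, so $k_j\ge\zeta/4^{j+1}$ for some $j$.
  Fix this $j$, and put $\tau:=2^j/(2\zeta)$.
  The $2m$ sets $\{x_t>\sqrt\tau\}$ and $\{x_t<-\sqrt\tau\}$ have measures
  that sum to at least $\zeta/4^{j+1}$.
  Cut each into disjoint \emph{pieces} of measure $\zeta/(4^{j+2}m)$,
  discarding a smaller remainder.
  This leaves at least $2m$ pieces, and each location lies in at most
  $\zeta$ of them.

  Fix a piece $\Omega$, and let $N_1$ and $N_2$ count the points of $\cX$
  and $\cY$ in it.
  Their means are $\alpha/(128\cdot4^j)\gtrsim s/(m\zeta)$ and
  $\beta/(128\cdot4^j)\gtrsim r/(m\zeta)$.
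  By Claim~\ref{claim:tail} with $\kappa:=12\cdot2^j$,
  \[
    \Pr\Bigl\{N_1\ge\frac{h(\alpha)}{20\kappa},\
    N_2\ge\frac{h(\beta)}{20\kappa}\Bigr\}
    \gtrsim\frac{s}{m\zeta}\cdot\frac{r}{m\zeta}\cdot s^{-1/5}.
  \]
  Condition on such counts, and let $\bar\vx$ and $\bar\vy$ be the
  averages of the two sets of points.
  They are independent, and both have mean $\bbE[\vx\mid\Omega]$, a vector
  with an entry of magnitude at least $\sqrt\tau$.
  So $\ip{\bar\vx,\bar\vy}$ has mean at least $\tau$.
  It is at most one, and hence it is at least $\tau/2$ with probability
  at least $\tau/2\ge1/(4\zeta)$.
  When that happens, the $N_1\times N_2$ submatrix of $\vM$ on these
  points has norm at least
  \[
    \sqrt{N_1N_2}\,\ip{\bar\vx,\bar\vy}
    \ge\frac{\sqrt{h(\alpha)h(\beta)}}{960\,\zeta}.
  \]
  Now apply \eqref{eq:finner} to all pieces, with $D=\zeta$.
  The sum of the probabilities, divided by $D$, is at least a constant
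  times $s^{4/5}r/(m\zeta^4)\ge s^{1/10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  By averaging, it suffices to give one distribution on pairs $(\vA,\vB)$
  under which each fixed $\vS$ has the stated error with probability at
  least $9/10$.
  Let $I$ and $J$ be independent Poisson samples of uniformly random
  indices from $[n]$, with expected sizes $s/4$ and $r/4$.
  Some index is repeated with probability at most $r^2/(8n)\le1/80$.
  With high probability, $1\le|I|\le s/2$ and $|J|\le r/2$.
  When the indices are distinct and these bounds hold, let the rows of
  $\vA$ and $\vB$ be the coordinate vectors indexed by $I$ and by
  $I\cup J$.
  Otherwise let $\vA=\vB=\ve_1^\t$.

  In the first case, the error matrix has the entries
  $\norm{\vS\ve_i}^2-1$ for $i\in I$, and the submatrix
  $(\ip{\vS\ve_i,\vS\ve_j})_{i\in I,j\in J}$.
  If at least half of the columns of $\vS$ have squared length below
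  $1/2$, then with high probability $I$ contains one of them, and the
  error is at least $1/2$.
  If not, let $\mu$ be the distribution of a uniformly random column of
  squared length at least $1/2$, rescaled to unit length.
  Discarding the short columns and thinning $I$ and $J$ yields the
  processes $\cX$ and $\cY$, and the error is at least $\norm{\vM}/2$.
  By Claims~\ref{claim:row} and~\ref{claim:block},
  $\norm{\vM}\gtrsim\Delta$ with high probability.
\end{proof}

\subsection{The optimal sparsity}

\begin{proof}[Proof of Corollary~\ref{cor:sparsity}]
  Write $z:=\veps\zeta$ and $z_*:=1+\sqrt{q/\log K}+q/\sqrt{LL'}$.
  Then $1\le L'\le2L$, and
  \[
    \zeta\beta=z^2/K,\qquad\alpha=ze^{-L},\qquad
    \beta=z\veps/K=zLe^{-L'},\qquad
    \frac{\Delta^2}{\veps^2}=\frac{h(\zeta\beta)+h(\alpha)h(\beta)}{z^2}.
  \]
  Let $T$ be a large constant.

  Suppose $z\ge Tz_*$.
  For every $u>0$ we have $H(\lambda)\le(q+\lambda e^u)/u$, as one sees by
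  considering whether $\log(1+q/\lambda)\ge u$ and using that
  $x/\log(1+x)$ is increasing.
  Take $u=\frac12\log K$ for $\lambda=\zeta\beta$, take $u=L/2$ for
  $\lambda=\alpha$, and take $u=L'/2$ for $\lambda=\beta$.
  Since $q\le z\sqrt{LL'}/T$, and both $e^{-L/2}$ and $Le^{-L'/2}$ are at
  most $\sqrt{LL'/K}$, we obtain
  \[
    h(\zeta\beta)\lesssim z^2\bigl(T^{-2}+K^{-1/2}\bigr),
    \qquad
    H(\alpha)H(\beta)\le4z^2\bigl(T^{-1}+K^{-1/2}\bigr)^2 .
  \]
  Also $h(\alpha)h(\beta)\le2h(\zeta\beta)+H(\alpha)H(\beta)$.
  So $\Delta/\veps$ is as small as we like once $T$ and $K$ are large.
  Choose $\zeta=\lceil Tz_*/\veps\rceil$, which is at most $m$ for large
  $K$.
  Using only $\zeta\lfloor m/\zeta\rfloor\ge m/2$ rows at most doubles
  $\Delta$, and Theorem~\ref{thm:upper} gives the upper bound on
  $\zeta_*$.

  Now suppose $z\le z_*/T$.
  Then $z$ is at most $3/T$ times one of the three terms in $z_*$.
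  If it is the first, then $\Delta^2/\veps^2\ge z^{-2}\ge T^2/9$.
  If it is the second, then $u:=q/z^2\ge(T^2/9)\log K$, and
  \[
    \frac{\Delta^2}{\veps^2}\ge\frac{H(\zeta\beta)}{z^2}
    \ge\frac{u}{\log K+\log(1+u)}.
  \]
  If it is the third, then $u:=q/z=\tau\sqrt{LL'}$ for some
  $\tau\ge T/3$, and
  \[
    \frac{\Delta^2}{\veps^2}\ge\frac{H(\alpha)H(\beta)}{z^2}
    =\frac{u^2}{\log(1+ue^L)\log(1+uK/\veps)}
    \gtrsim\frac{\tau^2LL'}{(L+\log\tau)(L'+\log\tau)}.
  \]
  In each case $\Delta/\veps$ is as large as we like once $T$ is large.
  The additional assumptions of the corollary ensure that $s$ is large,
  $m\le r\sqrt s$, and $\zeta\le z_*/\veps\le s^{1/20}$.
  By Theorem~\ref{thm:lower}, every sketch of sparsity $\zeta$ then has
  error greater than $\veps$ on some pair with probability at least
  $9/10$.
  Hence $\zeta_*>z_*/(T\veps)$.
\end{proof}

\begin{thebibliography}{99}

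\bibitem[Ahle(2022)]{Ahle22}
T.~D. Ahle.
Sharp and simple bounds for the raw moments of the binomial and Poisson
distributions.
\emph{Statistics \& Probability Letters}, 182, 2022.

\bibitem[Chenakkod et~al.(2024)]{CDDR24}
S.~Chenakkod, M.~Derezi\'nski, X.~Dong, and M.~Rudelson.
Optimal embedding dimension for sparse subspace embeddings.
In \emph{STOC}, 2024.

\bibitem[Chenakkod et~al.(2025)]{CDD25}
S.~Chenakkod, M.~Derezi\'nski, and X.~Dong.
Optimal oblivious subspace embeddings with near-optimal sparsity.
In \emph{ICALP}, 2025.

\bibitem[Clarkson and Woodruff(2013)]{CW13}
K.~L. Clarkson and D.~P. Woodruff.
Low rank approximation and regression in input sparsity time.
In \emph{STOC}, 2013.

\bibitem[Cohen(2016)]{Cohen16}
M.~B. Cohen.
Nearly tight oblivious subspace embeddings by trace inequalities.
In \emph{SODA}, 2016.

\bibitem[Cohen et~al.(2016)]{CNW16}
M.~B. Cohen, J.~Nelson, and D.~P. Woodruff.
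Optimal approximate matrix product in terms of stable rank.
In \emph{ICALP}, 2016.

\bibitem[Drineas et~al.(2006)]{DKM06}
P.~Drineas, R.~Kannan, and M.~W. Mahoney.
Fast Monte Carlo algorithms for matrices I: Approximating matrix
multiplication.
\emph{SIAM Journal on Computing}, 36(1):132--157, 2006.

\bibitem[Finner(1992)]{Finner92}
H.~Finner.
A generalization of H\"older's inequality and some probability
inequalities.
\emph{Annals of Probability}, 20(4):1893--1901, 1992.

\bibitem[F\"uredi and Koml\'os(1981)]{FK81}
Z.~F\"uredi and J.~Koml\'os.
The eigenvalues of random symmetric matrices.
\emph{Combinatorica}, 1(3):233--241, 1981.

\bibitem[Heidary(2026)]{Heidary26}
D.~Heidary.
SparseStack is an optimal oblivious subspace embedding.
arXiv:2609.02978, 2026.

\bibitem[Hsu(2014)]{Hsu14}
D.~Hsu.
Weighted sampling of outer products.
arXiv preprint, October 2014.

\bibitem[Hsu et~al.(2012)]{HKZ12}
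D.~Hsu, S.~M. Kakade, and T.~Zhang.
Analysis of a randomized approximation scheme for matrix multiplication.
arXiv preprint, 2012.

\bibitem[Kane and Nelson(2014)]{KN14}
D.~M. Kane and J.~Nelson.
Sparser Johnson--Lindenstrauss transforms.
\emph{Journal of the ACM}, 61(1), 2014.

\bibitem[Li and Liu(2022)]{LL22}
Y.~Li and M.~Liu.
Lower bounds for sparse oblivious subspace embeddings.
In \emph{PODS}, 2022.

\bibitem[Mingo and Speicher(2012)]{MS12}
J.~A. Mingo and R.~Speicher.
Sharp bounds for sums associated to graphs of matrices.
\emph{Journal of Functional Analysis}, 262(5):2272--2288, 2012.

\bibitem[Nelson and Nguyen(2013)]{NN13}
J.~Nelson and H.~L. Nguyen.
OSNAP: Faster numerical linear algebra algorithms via sparser subspace
embeddings.
In \emph{FOCS}, 2013.

\bibitem[Nelson and Nguyen(2014)]{NN14}
J.~Nelson and H.~L. Nguyen.
Lower bounds for oblivious subspace embeddings.
In \emph{ICALP}, 2014.

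\bibitem[Sarl\'os(2006)]{Sarlos06}
T.~Sarl\'os.
Improved approximation algorithms for large matrices via random
projections.
In \emph{FOCS}, 2006.

\bibitem[Tropp(2026)]{Tropp26}
J.~A. Tropp.
Comparison theorems for the extreme eigenvalues of a random symmetric
matrix.
arXiv:2603.04365, 2026.

\end{thebibliography}

\end{document}
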